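# Linear Convergence of the Continued Conjugate Gradient Method on Nonquadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the conjugate gradient method with exact line searches, the standard start and no restarts, near a minimizer of a real analytic function. The Hessian there is assumed positive definite, with at least three distinct eigenvalues. Only two kinds of behavior are possible. If the Legendre transform of the function is a quadratic plus a function of the Euclidean norm, the method terminates from every nearby point. For every other function, and in particular for every nonquadratic polynomial, convergence is exactly linear from all starting points outside a set of density zero at the minimizer. The conclusion fails if only two distinct eigenvalues are assumed.

## Introduction

Crowder and Wolfe [1] studied the *continued*, or never restarted, form of the conjugate gradient method [2]. They proved that each step on a positive definite quadratic of condition number $A$ multiplies the error in the function value by at most $[(A-1)/(A+1)]^2$. They also gave a quadratic on which a nonstandard first direction makes convergence exactly linear. By analogy, they concluded that a general nonlinear function behaves in this way under the standard start.

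The closest later work is that of Powell [3]. He showed that on any convex quadratic, with any downhill first direction, the method either terminates or converges only linearly. For nonquadratic functions there are many upper bounds on the error, from the local analysis of Daniel [4] to the global estimates of Das Gupta, Freund, Sun and Taylor [5], who also compute worst-case functions for a few steps. The restarted method is known to converge superlinearly [6]. None of these results decides, for a given nonquadratic function and the standard start, whether the continued method is in fact only linear.

We decide this question for typical starting points near the minimizer, when the Hessian has at least three distinct eigenvalues. The analogy proves to be correct except for one explicit family of functions, on which the unmodified method terminates. We have not met this family in the literature. Extensions of finite termination such as [7] treat nonlinear scalings of a quadratic and change the formula for the direction.

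Two of our tools have precedents. The conserved quantity used below is of the kind known for the discrete Neumann system [8, 9]. Our formula for the gradient left over when termination fails is modeled on Paige's analysis of the loss of orthogonality in the Lanczos process [10].

## Method of conjugate gradients

Let $f$ be infinitely differentiable near $0\in E^n$, with $f(0)=0$, $\nabla f(0)=0$ and $Q=\nabla^2f(0)$ positive definite. Let $\lambda_1,\dots,\lambda_N$ be the distinct eigenvalues of $Q$, and let $A=\lambda_{\max}/\lambda_{\min}$. All minimizations take place in a small ball about $0$ on which $f$ is strongly convex, and $x_0$ is taken close to $0$.

Write $g_k=\nabla f(x_k)$. The standard start is $d_0=-g_0$. As long as $g_k\ne0$, let $t_k$ minimize $f(x_k+td_k)$, and put

$$p_k=t_kd_k,\qquad x_{k+1}=x_k+p_k,\qquad y_k=g_{k+1}-g_k,$$

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}\cdot y_k}{p_k\cdot y_k}\,p_k. \tag{1}$$

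This is formula (5) of [1]. With exact searches it agrees with the Polak–Ribière formula.

Set $\gamma_k=|g_k|^2$, $\delta_k=p_k\cdot y_k=t_k\gamma_k$ and $u_k=d_k/\gamma_k=p_k/\delta_k$. Then $u_0=-g_0/\gamma_0$, and for $k\ge1$

$$g_k\cdot u_{k-1}=0,\qquad u_k\cdot y_{k-1}=0,\qquad u_k=-\frac{g_k}{\gamma_k}+\Big(1-\frac{g_k\cdot g_{k-1}}{\gamma_k}\Big)u_{k-1}. \tag{2}$$

We shall need the classical facts [2] about the quadratic $\frac12x\cdot Qx$. Let $\Xi$ be the set of vectors with a nonzero projection on every eigenspace of $Q$. If $g_0=\xi\in\Xi$, then $g_0,\dots,g_{N-1}$ form an orthogonal basis of the span of these projections, and $g_N=0$. The $u_k$ and the $y_k$ are dual bases of that span. Also $g_k=\pi_k(Q)\xi$, where $\pi_k$ has degree $k$, has its zeros in $[\lambda_{\min},\lambda_{\max}]$, and minimizes $g_k\cdot Q^{-1}g_k$ subject to $\pi_k(0)=1$. Finally, $1/t_k\in[\lambda_{\min},\lambda_{\max}]$. We call this sequence the *quadratic run* from $\xi$.

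## The problem

Close to the minimizer, the first $N$ steps resemble a quadratic run, so $g_N$ is very small. We must find out whether such a gain is ever repeated.

The answer depends on the Legendre transform $f^*$. This is the function defined near $0$ by $f^*(0)=0$ and $\nabla f^*=(\nabla f)^{-1}$. Its Taylor series is

$$f^*(g)\sim\tfrac12\,g\cdot Q^{-1}g+S_3(g)+S_4(g)+\cdots, \tag{3}$$

with $S_j$ homogeneous of degree $j$. Call $S_j$ *radial* if it is a constant multiple of $|g|^j$. For odd $j$ this means $S_j=0$.

We first show that radial terms do not disturb termination. We then show that, when $N\ge3$, a single nonradial term of any degree forces linear convergence from typical nearby points.

## Example: Termination on nonquadratic functions

Suppose that, near $0$,

$$f^*(g)=\tfrac12\,g\cdot Q^{-1}g+\varphi(|g|^2). \tag{4}$$

One such function, with $\varphi(s)=s^2/4$, is

$$f(x)=\min_z\left\{\tfrac12(x-z)\cdot Q(x-z)+\tfrac34|z|^{4/3}\right\}.$$

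*Under (4), the gradients generated from any nearby point are mutually orthogonal, and the method terminates in at most $N$ steps.*

Indeed, a point and its gradient are related by $x=Q^{-1}g+2\varphi'(|g|^2)g$. Hence

$$x\cdot g'=x'\cdot g \tag{5}$$

for any two points $x,x'$ whose gradients $g,g'$ are orthogonal.

Suppose $g_0,\dots,g_k$ are nonzero and mutually orthogonal, and let $K$ be their span. By (2), $u_j=-\sum_{i\le j}g_i/\gamma_i$ for $j\le k$. Let $\tilde x$ minimize $f$ on $x_k+K$, so that its gradient $\tilde g$ is orthogonal to $K$. For $j<k$, relation (5) gives

$$(\tilde x-x_k)\cdot y_j=(\tilde g-g_k)\cdot p_j=0.$$

Thus $\tilde x-x_k\in K$ has the same inner product with each of $g_0,\dots,g_k$, and so is a multiple of $u_k$. It follows that $\tilde x=x_{k+1}$, which continues the induction.

Now let $V$ be spanned by the projections of $g_0$ on the eigenspaces. Reflection in $V$ commutes with $Q$, so it preserves $f^*$ and $f$. All iterates and gradients therefore lie in $V$. Since $\dim V\le N$, termination follows.

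## Theorem: A nonradial term makes convergence exactly linear

**Theorem.** *Let $N\ge3$, and suppose that some term $S_j$ of (3) is not radial. There is an open subset $\Omega$ of the unit sphere, of full measure, with the following property. For each compact $K\subset\Omega$ there are positive constants $\rho_0,\kappa,C$ such that, if $0<|g_0|\le\rho_0$ and $g_0/|g_0|\in K$, the method does not terminate and*

$$\kappa\le\frac{f(x_{k+1})}{f(x_k)}\le\Big(\frac{A-1}{A+1}\Big)^2+C|g_{k-1}|\qquad\text{for every }k\ne N-1. \tag{6}$$

*Here $g_{-1}$ means $g_0$, and the gradients tend to zero geometrically.*

The constant $\kappa$ does not depend on $|g_0|$. A closer start improves only the single step $k=N-1$ by an unbounded factor.

The upper bound is a routine perturbation of the theorem in [1], and the work lies in the lower bound. We first find a quantity that, once it is away from zero, keeps all later ratios away from zero. We then compute its limit after $N$ steps and show that the limit does not vanish identically. The letter $C$ denotes constants that may change from line to line.

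### A conserved quantity

Given nonzero vectors $g,p$, put

$$q=\frac g{|g|},\qquad m=\frac{q\cdot Qp}{p\cdot Qp}\,(I-qq^T)Qp.$$

For $z>\lambda_{\max}$ let $R=(zI-Q)^{-1}$, and define

$$I_z(g,p)=(q\cdot Rq)(m\cdot Rm)-(q\cdot Rm)^2-q\cdot Rm. \tag{7}$$

This is a rational function of $g$, $p$ and $z$, unchanged by scaling $g$ or $p$. Let $J(g,p)$ be the maximum of $|I_z(g,p)|$ over $\lambda_{\max}+1\le z\le\lambda_{\max}+2$. It is bounded and Lipschitz on pairs of unit vectors.

Suppose $g\cdot p=0$, and take one step for the quadratic:

$$\hat d=-g+\frac{g\cdot Qp}{p\cdot Qp}\,p,\qquad t=\frac{|g|^2}{\hat d\cdot Q\hat d},\qquad \hat g=g+tQ\hat d.$$

We claim that

$$J(g,p)\le C|\hat g|/|g|,\qquad\text{and}\qquad J(\hat g,\hat d)=J(g,p)\ \text{ if }\hat g\ne0. \tag{8}$$

The vector $\hat g$ is orthogonal to $p$ and $\hat d$, hence to $g$. Therefore $\hat g=-t|g|r$, where $r=Qq-(q\cdot Qq)q-m$. With $\zeta=z-q\cdot Qq$ we have $Rr=\zeta Rq-q-Rm$. Since $q$ is orthogonal to $r$ and $m$,

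$$q\cdot Rr=\zeta\,q\cdot Rq-1-q\cdot Rm,$$

$$r\cdot Rr=\zeta^2q\cdot Rq-\zeta-2\zeta\,q\cdot Rm+m\cdot Rm.$$

Substitution gives

$$I_z(g,p)=(r\cdot Rr)(q\cdot Rq)-(q\cdot Rr)^2-q\cdot Rr.$$

The first part of (8) follows because $r$ is bounded and $t\ge1/\lambda_{\max}$. For the second, the relation $Q\hat d=(\hat g-g)/t$ shows that the vectors $q,m$ belonging to $(\hat g,\hat d)$ are $-r/|r|$ and $-|r|q$. Inserting them in (7) gives the last display.

Now return to $f$. For $k\ge1$ take $(g,p)=(g_k,p_{k-1})$, and write $J_k=J(g_k,p_{k-1})$ and $\epsilon_k=|g_{k-1}|$. Since $f$ decreases, the mean Hessians along $p_{k-1}$ and $p_k$ are $Q+O(\epsilon_k)$. Also $|g_k|\le|d_k|\le C|g_k|$. It follows that

$$|d_k-\hat d|+|g_{k+1}-\hat g|\le C\epsilon_k|g_k|. \tag{9}$$

The theorem of [1] states that

$$\hat g\cdot Q^{-1}\hat g\le\Big(\frac{A-1}{A+1}\Big)^2g\cdot Q^{-1}g.$$

This also holds for the steepest descent step $k=0$. Since $f=\frac12g\cdot Q^{-1}g+O(|g|^3)$, we obtain the upper bound in (6) for every $k$. For small $|g_0|$ the gradients thus decay geometrically, and $\sum\epsilon_k\le C|g_0|$.

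Fix $\tau>0$. If $J_k\ge\tau$ and $|g_0|$ is small enough, (8) and (9) give

$$|g_{k+1}|\ge(\tau/C)|g_k|,\qquad |J_{k+1}-J_k|\le C\epsilon_k/\tau.$$

Summing the second inequality proves the following by induction:

$$\text{if }J_N\ge2\tau\text{ and }|g_0|\le\tau^2/C,\text{ then }|g_{k+1}|\ge(\tau/C)|g_k|\text{ for all }k\ge N. \tag{10}$$

It remains to bound $J_N$ from below.

### The first N steps

Let $S=S_\nu$ be the first nonradial term of (3). Start with gradient $\rho\xi$, where $\xi\in\Xi$, and divide all points and gradients by $\rho$. This amounts to applying the method to $f(\rho x)/\rho^2$, which is smooth in $(\rho,x)$ and equals $\frac12x\cdot Qx$ at $\rho=0$.

By the implicit function theorem, $g_0,\dots,g_N$ and $u_0,\dots,u_{N-1}$ are smooth in $(\rho,\xi)$ near $\rho=0$. Implicit differentiation shows that their Taylor coefficients in $\rho$ are rational functions of $\xi$ without poles in $\Xi$.

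Put $\eta=\rho^{\nu-2}$. Truncating (3) before $S_\nu$ gives a function of type (4), whose rescaled form differs from ours by $\eta$ times a smooth function. The Example applies to it. Hence the following limits as $\rho\to0$ exist, uniformly on compact subsets of $\Xi$:

$$w=\lim\frac{g_N}\eta,\qquad c_{kj}=\lim\frac{g_k\cdot g_j}\eta,\qquad X_{kj}=\lim\frac{g_k\cdot u_j}\eta,\qquad X'_{kj}=\lim\frac{u_k\cdot y_j}\eta.$$

Here $j<k\le N$, with $k<N$ in the last limit. The vector $w$ is rational and homogeneous in $\xi$.

In the rescaled variables,

$$x_k=Q^{-1}g_k+\mu_kg_k+\eta\nabla S(g_k)+O(\eta\rho),$$

with scalars $\mu_k=O(\rho^2)$. In the difference $y_k\cdot p_j-y_j\cdot p_k$ the terms with $Q^{-1}$ cancel. Those with $\mu$ combine into terms $(\mu_i-\mu_l)\,g_i\cdot g_l=o(\eta)$.

*From now on $g_k,u_k,y_k,\gamma_k,\delta_k,t_k$ refer to the quadratic run from $\xi$.* Put $h_k=\nabla S(g_k)$. The difference just considered, divided by $\eta$, tends to

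$$E_{kj}=y_k\cdot(h_{j+1}-h_j)-y_j\cdot(h_{k+1}-h_k). \tag{11}$$

These numbers are linear in $S$ and vanish when $S$ is radial.

Set $X_{k,-1}=0$. From (2) we get $X_{k,k-1}=X'_{k,k-1}=0$ and

$$\begin{aligned}
c_{kj}&=\gamma_j(X_{k,j-1}-X_{kj}),\\
X'_{kj}-X'_{k-1,j}&=-(c_{k,j+1}-c_{kj})/\gamma_k\qquad(j\le k-2),\\
E_{kj}&=\delta_j(X_{k+1,j}-X_{kj})-\delta_kX'_{kj}.
\end{aligned} \tag{12}$$

In particular $c_{10}=0$, and $c_{k+1,k}=\gamma_kE_{k,k-1}/\delta_{k-1}$ for $k\ge1$. Writing $b=g_{N-1}$, we have

$$w\cdot b=\gamma_{N-1}Y,\qquad\text{where } Y=E_{N-1,N-2}/\delta_{N-2}. \tag{13}$$

Let $e$ be a unit eigenvector in the span of the run, with eigenvalue $\lambda$. Put $G_k=e\cdot g_k$, $U_k=e\cdot u_k$ and $U_{-1}=0$. Then

$$U_{k-1}-U_k=G_k/\gamma_k,\qquad G_{k+1}-G_k=\lambda\delta_kU_k,\qquad G_N=0.$$

We claim that $M=U_{N-1}\,(w\cdot e)$ satisfies

$$M=\lambda\sum_{j<k\le N-1}U_jU_kE_{kj}+\sum_{k=2}^{N-1}\frac{G_k}{\gamma_k}\,U_{k-1}\,\frac{\gamma_{k-1}}{\delta_{k-2}}\,E_{k-1,k-2}. \tag{14}$$

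To prove this, let $Z_k=\sum_{j<k}(G_{j+1}-G_j)X_{kj}$ and $Z'_k=\sum_{j<k}U_jX'_{kj}$. Since $e=\sum_j(e\cdot y_j)u_j$, we have $Z_N=w\cdot e$. By the last line of (12) and summation by parts, the first term on the right of (14) equals

$$\sum_{k=0}^{N-1}\big[U_k(Z_{k+1}-Z_k)-(G_{k+1}-G_k)Z'_k\big]
=M+\sum_{k=1}^{N-1}G_k\Big(\frac{Z_k}{\gamma_k}+Z'_k-Z'_{k-1}\Big).$$

The first two lines of (12) give

$$\gamma_k(Z'_{k-1}-Z'_k)=\sum_{j\le k-2}U_j(c_{k,j+1}-c_{kj})=Z_k+U_{k-1}c_{k,k-1}.$$

Together with the formula for $c_{k,k-1}$, these identities prove (14).

### The quantity Y does not vanish identically

Choose unit eigenvectors $e_1,\dots,e_N$, one for each $\lambda_i$, so that $S$ is not radial on their span. Such a choice exists. Otherwise $S$ would be a constant times $|g|^\nu$ on every such span. Changing one $e_i$ at a time would show that the constants agree, and every vector lies in one of the spans.

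Take $\xi$ in the chosen span and use coordinates in the basis $e_i$. Write $M_i$ for $M$ with $e=e_i$. Both $Y$ and $M_i$ depend only on the restriction of $S$ to this span.

Let $\chi(z)=\prod_i(z-\lambda_i)$. Since $b$ is orthogonal to $\xi,Q\xi,\dots,Q^{N-2}\xi$,

$$b_i=\frac{c}{\xi_i\,\chi'(\lambda_i)}\qquad\text{for some }c=c(\xi)\ne0. \tag{15}$$

Thus, up to a scalar, $b$ can be any vector without zero coordinates.

Write $a=g_{N-2}$. Multiplying $b=\gamma_{N-1}(u_{N-2}-u_{N-1})$ by $Q$, and using $a\cdot b=0$ and $\delta_{N-1}=b\cdot Q^{-1}b$, we find

$$a=a(b)=\frac{\alpha b-Qb}{\alpha-\ell},\qquad \alpha=\frac{b\cdot Qb}{|b|^2},\qquad \ell=\frac{|b|^2}{b\cdot Q^{-1}b}.$$

Here $\alpha>\ell$ unless $b$ is an eigenvector. By (11),

$$\delta_{N-2}Y=D(b),\qquad\text{where } D(b)=b\cdot\nabla S(a)-a\cdot\nabla S(b). \tag{16}$$

We prove by induction on $N\ge2$ that *$D\equiv0$ only if $S$ is radial.*

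Let $N=2$. Direct calculation gives $a(a(b))=sb$, where

$$s=1+\frac{\lambda_1\lambda_2}{(\alpha-\lambda_1)(\lambda_2-\alpha)}>1.$$

The equations $D(b)=D(a)=0$ then imply $(s^{\nu-1}-s)\,a\cdot\nabla S(b)=0$. Since $\nu\ge3$ and $a\perp b$, the polynomial $S$ is constant on circles.

Let $N\ge3$. By induction $S$ is radial on each coordinate hyperplane. The constants agree, because any two of these hyperplanes share a line. After subtracting a radial polynomial, we may suppose that $S$ is divisible by every coordinate.

Assume that $S\ne0$. Let $j\ge1$ be the least power of the first coordinate that occurs, and let $T$ be its coefficient. This is a polynomial of degree $\nu-j\ge2$ in the other coordinates. Take $b=e_1+\varepsilon v$ with $v\perp e_1$. Then

$$\alpha-\ell=\varepsilon^2s+O(\varepsilon^4),\qquad s=v\cdot(Q-\lambda_1I)^2Q^{-1}v.$$

As $\varepsilon\to0$, therefore,

$$a_1\to a^*=v\cdot(Q-\lambda_1I)v/s,\qquad \varepsilon(a-a_1e_1)\to v^*=-(Q-\lambda_1I)v/s.$$

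Choose $v$ so that $a^*T(v^*)\ne0$. Since $a\cdot\nabla S(b)=O(1/\varepsilon)$, we obtain

$$\varepsilon^{\nu-j}D(b)\to j(a^*)^{j-1}T(v^*)\ne0.$$

This completes the induction. The rational function $Y$ is consequently nonzero on a dense set of $\xi$ in our span.

### The conserved quantity does not vanish identically

Where $Y\ne0$, we have $w\ne0$, and $J_N$ tends to $J(w,Q^{-1}b)$ as $\rho\to0$. Suppose, for a contradiction, that this limit is zero for all such $\xi$ in our span. By rationality in $z$, $I_z(w,Q^{-1}b)=0$ for every $z>\lambda_{\max}$.

The matrix $R$ is positive definite, so (7) and the Cauchy–Schwarz inequality give

$$0\le q\cdot Rm\le\|R\|^2|m|^2.$$

Here $q=w/|w|$ and $m=(q\cdot b)(I-qq^T)b/(b\cdot Q^{-1}b)$. Dividing by $(q\cdot b)^2/(b\cdot Q^{-1}b)$ and adding $q\cdot Rq$, we obtain

$$0\le\frac{w\cdot Rb}{w\cdot b}\le\|R\|+\lambda_{\max}\|R\|^2.$$

By (13) and $G_{N-1}=-\lambda\delta_{N-1}U_{N-1}$, the middle expression is

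$$-\frac{t_{N-1}}{Y}\sum_i\frac{\lambda_iM_i}{z-\lambda_i}.$$

Evaluation at $N$ fixed values of $z$ bounds each $M_i/Y$, because a Cauchy matrix is nonsingular. Letting $z$ decrease to $\lambda_{\max}$ determines one sign. Thus

$$|M_i|\le C|Y|\ \text{ for all }i,\qquad M_iY\le0\ \text{ if }\lambda_i=\lambda_{\max}, \tag{17}$$

with $C$ independent of $\xi$. By continuity, (17) holds for every $\xi$ without zero coordinates. We contradict it in each of three cases.

**1) $S$ is not radial on some coordinate hyperplane $e_l^\perp$.**

Take $e=e_l$ and $\xi=v+\varepsilon e_l$, where $v\perp e_l$ has all its other coordinates nonzero. The first $N-1$ steps depend smoothly on $\varepsilon$, and at $\varepsilon=0$ they form the complete run from $v$. Hence $g_{N-1}=O(\varepsilon)$, while

$$G_{N-1}/\varepsilon\to\prod_{i\ne l}(1-\lambda_l/\lambda_i)\ne0.$$

So $G_{N-1}/\gamma_{N-1}$ has exact order $1/\varepsilon$. Moreover, $G_k$ and $U_k$ are $O(\varepsilon)$ for $k\le N-2$, $U_{N-1}=O(1/\varepsilon)$, and $E_{N-1,j}=O(\varepsilon)$. Formulas (13) and (14) give

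$$Y=O(\varepsilon),\qquad M_l=\frac{G_{N-1}}{\gamma_{N-1}}\,U_{N-2}\,\gamma_{N-2}\,\frac{E_{N-2,N-3}}{\delta_{N-3}}+O(\varepsilon).$$

The last fraction tends to the quantity $Y$ for the run from $v$ in $e_l^\perp$. By the preceding subsection, this is nonzero for almost every $v$.

Next, $U_{N-2}/\varepsilon\to\psi(\lambda_l)$, where $u_{N-2}=\psi(Q)v$ in that run and $\deg\psi\le N-2$. This last direction is parallel to $Q^{-1}$ times the last nonzero gradient. By (15), the values $\psi(\lambda_i)$, $i\ne l$, are therefore fixed nonzero multiples of $v_i^{-2}$, up to a common nonzero factor. Lagrange interpolation shows that $\psi(\lambda_l)\ne0$ for almost every $v$.

For a suitable $v$, then, $M_l$ stays away from zero while $Y\to0$. This contradicts (17).

*Estimates for the remaining cases.* If case 1) does not apply, we may subtract a radial polynomial, as before, and suppose that $S\ne0$ is divisible by every coordinate. We shall use the following bounds, which are uniform in $\xi$:

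$$|\xi_i(u_k)_i|\le C,\qquad |(g_k)_i|\le C\min\{|\xi_i|,\ \gamma_k/|\xi_i|\}. \tag{18}$$

To see them, let $B$ be the $N\times(k+1)$ matrix with entries $\lambda_i^j$, $0\le j\le k$, and let $W=\operatorname{diag}(\xi_i^2)$. The vector $u_k$ lies in the span of $\xi,\dots,Q^k\xi$, and $u_k\cdot g_j=-1$ for $j\le k$. Hence the vector $\omega$ with coordinates $\xi_i(u_k)_i$ is

$$\omega=WB(B^TWB)^{-1}(-1,0,\dots,0)^T.$$

We apply a standard consequence of the Cauchy–Binet formula [11]. It expresses $\omega$ as a convex combination of the solutions of $B^T\omega=(-1,0,\dots,0)^T$ supported on sets $L$ of $k+1$ indices, with weights proportional to $(\det B_L)^2\prod_{i\in L}\xi_i^2$. These solutions do not depend on $\xi$, which proves the first bound. The others follow from $g_k=\pi_k(Q)\xi=\gamma_k(u_{k-1}-u_k)$.

Now let $e=e_l$, $\lambda=\lambda_l$ and $\xi=e_l+v$, with $v\perp e_l$ small. For $k\ge1$ we have $\gamma_k=O(|v|^2)$, so (18) gives $(g_k)_l=O(|v|^2)$. All coefficients of the $E_{kj}$ in (14) are bounded, and that of $E_{10}$ in the second sum is $O(|v|^2)$. Also

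$$U_0=-\frac1{\gamma_0},\qquad U_0y_0=\frac{Q\xi}{\xi\cdot Q\xi},\qquad
\sum_{k\ge1}U_ky_k=e_l-U_0y_0=\frac{(v\cdot Qv)e_l-Qv}{\lambda+v\cdot Qv}.$$

Consider first a single monomial $S(g)=g^\beta$ with every $\beta_i\ge1$. By (18), $E_{10}=O(|\xi^\beta|)$, and $y_k\cdot h_j=O(|v|^2|\xi^\beta|)$ for $j,k\ge1$. Up to an error $O(|v|^2|\xi^\beta|)$, formula (14) therefore reduces to

$$-\lambda U_0\,h_0\cdot\sum_{k\ge1}U_ky_k-\lambda U_0\,y_0\cdot\sum_{k\ge1}U_k(h_{k+1}-h_k).$$

With $\sigma_k=\partial_lS(g_k)$, this gives

$$M_l=-\xi^\beta\sum_{i\ne l}\beta_i\lambda_i-\lambda\sum_{k=1}^{N-1}U_k(\sigma_{k+1}-\sigma_k)+O(|v|^2|\xi^\beta|). \tag{19}$$

Furthermore,

$$\sigma_k=O(|v|^{2\beta_l-2}|\xi^\beta|)\quad(k\ge1),\qquad Y=O(|v|^{2\beta_l-2}|\xi^\beta|). \tag{20}$$

For the estimate of $Y$, note that $N-2\ge1$. Each product in (16) has $\beta_l$ factors equal to $a_l$ or $b_l$. Each such factor is $O(\gamma_{N-2})$, and one of them cancels $\delta_{N-2}$.

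**2) Some coordinate, say the $l$th, occurs in $S$ with highest power $j\ge2$.**

Let $T$ be the coefficient of that power, and take $\xi=e_l+\varepsilon v$. Summing (19) and (20) over the monomials of $S$ gives

$$M_l=-\varepsilon^{\nu-j}\,Qv\cdot\nabla T(v)+O(\varepsilon^{\nu-j+1}),\qquad Y=O(\varepsilon^{\nu-1}).$$

The operator $Qv\cdot\nabla$ multiplies each monomial of $T$ by a positive number. The leading coefficient is thus nonzero for almost every $v$. Since $\nu-j<\nu-1$, this contradicts (17).

**3) $S$ is a multiple of the product of the coordinates.**

We may take the multiple to be $1$. Number the eigenvalues so that $\lambda_1=\lambda_{\max}$, with the others in any order. Take $l=1$ and $\xi=(1,\varepsilon,\dots,\varepsilon^{N-1})$, and let $\varepsilon$ decrease to $0$.

Since $t_0\to1/\lambda_1$, we have $\sigma_1/S(\xi)\to\prod_{i\ge2}(1-\lambda_i/\lambda_1)$. For $k\ge2$, the minimizing property of $\pi_k$ gives $\gamma_k=O(\varepsilon^4)$. Then (18) gives $(g_k)_2=O(\varepsilon^2\xi_2)$, and so $\sigma_k/S(\xi)\to0$. In the convex combination for $u_1$, the weight of $L=\{1,2\}$ tends to $1$, whence $U_1\to\lambda_2/(\lambda_1-\lambda_2)$. By (19),

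$$\frac{M_1}{S(\xi)}\to-\sum_{i\ge2}\lambda_i+\lambda_2\prod_{i\ge3}\Big(1-\frac{\lambda_i}{\lambda_1}\Big)<0.$$

Thus $M_1<0$ for small $\varepsilon$, whichever order was chosen.

On the other hand, (16) becomes

$$D(b)=\Big(\prod_ib_i\Big)\left[\frac{\chi'(\alpha)}{(\alpha-\ell)^{N-1}}-\frac{\sum_i(\alpha-\lambda_i)}{\alpha-\ell}\right].$$

By (15), $\prod_i b_i$ never vanishes as $\xi$ ranges over the positive orthant, so it has one sign there. Also $b/|b|\to\pm e_N$, so that $\alpha\to\lambda_N$ and $\alpha-\ell\to0$ through positive values. As $N\ge3$, the bracket eventually has the sign of $\chi'(\lambda_N)$.

Take $\lambda_N$ to be first the smallest and then the second smallest eigenvalue. The two choices give opposite signs of $Y$. For one of them $M_1Y>0$, which contradicts (17).

### Completion of the proof

We have shown that, for some $z$, the rational function $I_z(w,Q^{-1}b)$ of $\xi\in E^n$ is not identically zero. Hence the set of $\xi\in\Xi$ with $Y\ne0$ and $J(w,Q^{-1}b)>0$ is an open cone of full measure. Let $\Omega$ be its intersection with the unit sphere.

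On a compact $K\subset\Omega$, the convergence of $J_N$ is uniform, so $J_N\ge2\tau$ for some $\tau>0$ and all small $\rho$. Since $f$ is comparable to $|\nabla f|^2$, statement (10) gives the lower bound in (6) for $k\ge N$. For $k\le N-2$, the ratios tend uniformly to those of the quadratic run, which are positive. ∎

## Conclusion

Let $f$ be analytic and $N\ge3$. If every $S_j$ is radial, then (4) holds, and the method terminates from every nearby point. Otherwise the Theorem applies. The set $K$ may omit an arbitrarily small fraction of the sphere, and $\nabla f$ is a local diffeomorphism. Consequently, the fraction of starting points in the ball $|x_0|<\rho$ from which convergence is exactly linear tends to one as $\rho\to0$.

The second alternative is often easy to recognize. It holds whenever the third derivative of $f$ at the minimizer is nonzero, since then $S_3\ne0$. It also holds for every nonquadratic polynomial. To see this, suppose a polynomial satisfies (4). Put $\mu=2\varphi'(|g|^2)$, and take coordinates along two eigenvectors with $\lambda_1\ne\lambda_2$. The quotients

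$$P_i=\frac{\partial_if}{x_i}=\frac1{\lambda_i^{-1}+\mu},\qquad i=1,2,$$

are polynomials, because $\partial_i f$ vanishes where $x_i=0$. With $c=\lambda_2^{-1}-\lambda_1^{-1}$ they satisfy $(1+cP_1)(1-cP_2)=1$. Both are therefore constant, so $\mu$ is constant and $f$ is quadratic.

The hypothesis $N\ge3$ cannot be dropped. Let $N=2$, and let $f^*(g)=\frac12g\cdot Q^{-1}g+|g'|^4$, where $g'$ is the projection of $g$ on one eigenspace. The quartic term is not radial, but by symmetry each run stays in a plane invariant under $Q$. In that plane $\hat g=0$, and (9) shows that convergence is superlinear.

We have not shown that the exceptional starting points have measure zero in a fixed neighborhood of the minimizer. That stronger statement is left open.
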